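# A LOGARITHMIC SMOOTHNESS GAP FOR INVERSE-STRONGLY ACCRETIVE MAPPINGS IN 2-UNIFORMLY CONVEX SPACES, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far 2-uniform smoothness can be relaxed in a convergence theorem of Kang, Kwun and Qin. That hypothesis provides a number $\tau>0$ such that $I-\tau A$ is nonexpansive for every 1-inverse-strongly accretive $A$. We prove that a smooth 2-uniformly convex space with this property either is 2-uniformly smooth or has modulus of smoothness at least $ct(\log\frac1t)^{-N}$ near zero, for some $c,N>0$. The second alternative occurs. For every integer $N\ge1$ we renorm the plane and $\ell_2$ so that the modulus has exactly this order and the convergence theorem still holds (in $\ell_2$, for constraint sets with nonempty interior). For the unconstrained common zero problem in $\ell_p$ and $L^p[0,1]$, $1<p<2$, we show that $\frac{4-p}{2-p}$ is the critical exponent relating step sizes to anchor weights.

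*Mathematics Subject Classification:* 47H06, 47H09, 47J25, 46B20.

*Key words and phrases:* inverse-strongly accretive mapping, strict pseudo-contraction, modulus of smoothness, variational inequality.

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto a closed convex set $C$. Recall that $A:C\to E$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if
$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.\tag{1.1}$$
A mapping $T:C\to C$ is a *$k$-strict pseudo-contraction* if $I-T$ satisfies (1.1) with constant $k\in(0,1)$. Its fixed point set is written $F(T)$.

Given $A,B:C\to E$ and $\lambda,\mu>0$, the *general system of variational inequalities* asks for $x^*,y^*\in C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}$$
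The first components of its solutions are the fixed points of $G=Q_C(I-\lambda A)Q_C(I-\mu B)$. In 2010, Kang, Kwun and Qin obtained the following result.

**Theorem 1.1.** ([7, Theorem 3.1]) *Suppose that $E$ is uniformly convex and 2-uniformly smooth with smoothness constant $K$. Let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly accretive, and let $T$ be a $k$-strict pseudo-contraction. Take*
$$0<\lambda\le\alpha/K^2,\qquad 0<\mu\le\beta/K^2,\qquad 0<a<\min\{1,k/K^2\},$$
*put $S=(1-a)I+aT$, and assume $F=F(T)\cap F(G)\ne\emptyset$. Let $x_1=u\in C$ and*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta_nSx_n+(1-\delta_n)Gx_n],\tag{1.2}$$
*with coefficients in $[0,1]$ satisfying*

(C1) $\alpha_n+\beta_n+\gamma_n=1$;

(C2) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(C4) $\delta_n\to\delta\in(0,1)$.

*Then $x_n\to Q_Fu$ in norm, where $Q_F$ is the sunny nonexpansive retraction of $C$ onto $F$.*

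We call $\tau>0$ an *admissible step* for $E$ if $I-\tau A$ is nonexpansive for every 1-inverse-strongly accretive $A:E\to E$. Theorem 1.1 and Lemma 2.7 of [7] rest on the computation showing that $1/K^2$ is admissible. It goes back to Browder and Petryshyn [5] in Hilbert spaces, and to Aoyama et al. [1] and Zhou [15] in 2-uniformly smooth spaces; see also Sipoş [11].

Remark 3.1 of [7] asks what happens in $L^p$, $1<p<2$. Extensions to $q$-uniformly smooth spaces, such as [9] and [12], replace (1.1) by an inequality of order $q$, which is more restrictive when $q<2$. We keep (1.1), and ask whether an admissible step can exist at all without 2-uniform smoothness.

In this paper, we study this question for 2-uniformly convex spaces, a class that contains $L^p$ for $1<p\le2$. Theorem 3.1 shows that an admissible step forces the modulus of smoothness to be either $O(t^2)$ or within a power of $\log\frac1t$ of the worst possible order $t$. Theorem 3.3 shows that every positive integer power of the logarithm occurs. So 2-uniform smoothness is not necessary for Theorem 1.1, although within this class no space of intermediate power type has an admissible step. We know of no earlier converse to the results of [1] and [15]. The example is modeled on the known fact that short Euler steps preserve the invariant polytopes of a linear flow; see [4].

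In Section 4, we take $C=E$, assume that $A$, $B$ and $I-T$ have a common zero, and use variable steps $\tau_n$. In $L^p$, $1<p<2$, the iteration converges if
$$\alpha_n=o(\tau_n),\qquad \tau_n^{\,r}=o(\alpha_n),\qquad r=\frac{4-p}{2-p}=2+\frac p{2-p},$$
and in $\ell_p$ and $L^p[0,1]$ no larger exponent works. For comparison, the scheme of Chidume and Zegeye [6] for one Lipschitz pseudo-contraction requires the exponent $2$, and a direct use of Xu's inequality [13] gives $p/(2-p)$.

## 2. Preliminaries

The *modulus of smoothness* and its one-sided version are
$$\rho(t)=\sup\Big\{\tfrac12(\|x+h\|+\|x-h\|)-1\Big\},\qquad \omega(t)=\sup\big\{\|x+h\|-1-\langle h,Jx\rangle\big\},$$
with both suprema over $\|x\|=1$ and $\|h\|\le t$. By convexity, $\rho(t)\le\omega(t)\le2\rho(t)\le2t$, and $\omega(t)/t$ is nondecreasing.

The space $E$ is *uniformly smooth* if $\rho(t)=o(t)$, in which case $J$ is uniformly continuous on bounded sets. It is *$q$-uniformly smooth*, $1<q\le2$, if $\rho(t)\le ct^q$, in which case $J$ is $(q-1)$-Hölder on bounded sets.

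The space is *2-uniformly convex* if there is $c_0\in(0,1]$ such that $\|x+z\|\le2-c_0\|x-z\|^2$ for all unit vectors $x,z$. This implies
$$1-\langle z,Jx\rangle\ge c_0\|z-x\|^2\qquad(\|x\|=\|z\|=1).\tag{2.1}$$

If $A$ satisfies (1.1), then $\alpha A$ is 1-inverse-strongly accretive, and hence 1-Lipschitz. We write $\mathcal L(E)$ for the set of *linear* 1-inverse-strongly accretive operators on $E$.

The proof of Theorem 1.1 in [7] uses the constant $K$ only to show that three mappings are nonexpansive. It therefore establishes the following statement.

**Proposition 2.1.** (Kang et al. [7]) *In Theorem 1.1, 2-uniform smoothness and the bounds involving $K$ may be replaced by the assumptions that $E$ is uniformly smooth and that $S$, $Q_C(I-\lambda A)$ and $Q_C(I-\mu B)$ are nonexpansive.*

**Proposition 2.2.** (Reich [10]) *Let $E$ be uniformly smooth and let $W:E\to E$ be Lipschitz and accretive, with $\Omega=W^{-1}(0)\neq\emptyset$. Then $(I+sW)^{-1}u\to Q_\Omega u$ as $s\to\infty$ for every $u\in E$, where $Q_\Omega$ is the sunny nonexpansive retraction onto $\Omega$.*

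**Lemma 2.1.** (Xu [14]) *Suppose $0\le V_{n+1}\le(1-\alpha_n)V_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $V_n\to0$.*

The next lemma is a standard linearization.

**Lemma 2.2.** *Let $E$ be separable, reflexive and smooth, and let $\tau,b,M\ge0$ satisfy*
$$\|h-\tau Lh\|^2+b\|Lh\|^2\le M\|h\|^2,\quad\forall h\in E,\ L\in\mathcal L(E).$$
*If $C$ is convex with nonempty interior and $A:C\to E$ is 1-inverse-strongly accretive, then*
$$\|x-y-\tau(Ax-Ay)\|^2+b\|Ax-Ay\|^2\le M\|x-y\|^2,\quad\forall x,y\in C.$$

*Proof.* By continuity we may take $x,y$ in the interior of $C$. There $A$ is Gâteaux differentiable outside a Haar null set [3, Theorem 6.42], and by (1.1) each derivative belongs to $\mathcal L(E)$.

Put $h=x-y$. By Fubini's theorem there are arbitrarily small $w$ such that $L_s=A'(y+w+sh)$ exists for almost every $s\in[0,1]$. Then $A(x+w)-A(y+w)=\int_0^1L_sh\,ds$. Apply Jensen's inequality and let $w\to0$. □

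**Lemma 2.3.** *Let $L\in\mathcal L(E)$, $\|x\|=1$ and $\tau>0$. Put*
$$y=Lx,\qquad\varepsilon=\|y\|,\qquad z=x-\tau y,\qquad\Theta=\sup_{\|h\|\le\varepsilon}\|J(x+h)-Jz\|.$$
*Then*
$$\|z\|^2+2\tau\langle y,Jz\rangle\le1,\tag{2.2}$$
$$-\langle Lh,Jz\rangle\le\langle y,Jz\rangle+2\varepsilon\Theta\qquad(\|h\|\le\varepsilon).\tag{2.3}$$

*Proof.* Inequality (2.2) is the subgradient inequality for $\|\cdot\|^2$ at $z$. For (2.3), use $\langle y+Lh,J(x+h)\rangle\ge0$ and $\|y+Lh\|\le2\varepsilon$. □

## 3. Main results

We begin with the lower bound. Its hypothesis involves only linear operators.

**Theorem 3.1.** *Let $E$ be smooth and 2-uniformly convex with constant $c_0$. Suppose that $0<\tau\le1$ and $\|I-\tau L\|\le1$ for all $L\in\mathcal L(E)$. Put $\eta=c_0\tau/8000$ and $N=\log_2(1/\eta)$. Then one of the following holds:*

(a) *$\rho(t)\le64t^2/\eta$ for all $t>0$;*

(b) *there is $c>0$ such that $\rho(t)\ge ct(\log\frac1t)^{-N}$ for $0<t\le\frac12$.*

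*Proof.* The main point is the following implication, valid for $0<\varepsilon\le\frac13$ and $k>0$:
$$\frac{\omega(\varepsilon)}{\varepsilon}\ge k\quad\Longrightarrow\quad\frac{\omega(\varepsilon')}{\varepsilon'}\ge\eta k,\qquad\text{where }\varepsilon'=\frac{32\varepsilon^2}{k}.\tag{3.1}$$

First, we select a point of the unit sphere. Take $\|e\|=1$ and $\|y\|\le\varepsilon$ with
$$D:=\|e-y\|-1+\langle y,Je\rangle>0.$$
Put $v=2y$, and consider on the unit sphere the bounded function
$$U(z)=\langle v,Jz-Je\rangle+1-\langle z,Je\rangle .$$
For $z_0=(e-y)/\|e-y\|$ we have $\|e-y\|\le1-\langle y,Jz_0\rangle$, that is, $\langle y,Jz_0-Je\rangle\le-D$. Also
$$1-\langle z_0,Je\rangle=D/\|e-y\|\le3D/2.$$
Hence $U(z_0)\le-D/2$, and there is a unit vector $x$ with
$$U(x)\le-D/2,\qquad U(x)\le\inf U+\varepsilon^2.$$
Write $f=Jx$ and $g=Jx-Je$, so that $g(x)\ge0$ and $\|g\|\le2$. The two inequalities become
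$$g(v)+g(x)\le-D/2,\tag{3.2}$$
$$\langle v,Jz\rangle+g(z)-f(v)-g(x)\ge-\varepsilon^2-(1-f(z))\qquad(\|z\|=1).\tag{3.3}$$

Next, we show that the linear operator
$$Lz=7\big(z-f(z)x\big)+f(z)v+g(z)x+\big(2\varepsilon^2-f(v)-g(x)\big)z$$
is inverse-strongly accretive. Let $\|z\|=1$, $s=f(z)$ and $t=\langle x,Jz\rangle$. After replacing $z$ by $-z$, we may assume $s\ge0$. Then $1-s\le1-st$ and $1-t\le2(1-st)$. From (3.3), $\|v\|\le1$ and (2.1), we get
$$\begin{aligned}\langle Lz,Jz\rangle&=7(1-st)+s\langle v,Jz\rangle+tg(z)+2\varepsilon^2-f(v)-g(x)\\&\ge7(1-st)+\varepsilon^2-2(1-s)-2(1-t)\\&\ge1-s+\varepsilon^2\\&\ge c_0\|z-x\|^2+\varepsilon^2.\end{aligned}$$
Put $w=v-f(v)x$, so that $\|w\|\le4\varepsilon$. Since $\|L\|\le21$ and $Lx=w+2\varepsilon^2x$, we obtain
$$\|Lz\|^2\le(21\|z-x\|+5\varepsilon)^2\le\frac{500}{c_0}\langle Lz,Jz\rangle .$$
Thus $(c_0/500)L\in\mathcal L(E)$, and the hypothesis gives $\|I-16\eta L\|\le1$.

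We test this bound near $x$. We have $f(w)=0$ and $f(Lx)=2\varepsilon^2$, while (3.2) gives
$$f(Lw)=g(w)=g(v)-f(v)g(x)\le-D/2.$$
Therefore, for every $b>0$,
$$\omega(4b\varepsilon)\ge\|x+bw\|-1\ge f\big((I-16\eta L)(x+bw)\big)-1\ge16\eta\Big(\frac{bD}2-2\varepsilon^2\Big).$$
Take $b=8\varepsilon/k$, and vary $e,y$ so that $D\to\omega(\varepsilon)\ge k\varepsilon$. This gives $\omega(\varepsilon')\ge32\eta\varepsilon^2$, which is (3.1).

Finally, suppose that (a) fails. As $\omega(t)\le2t$, there is $\varepsilon_0\le\frac13$ with $k_0:=\omega(\varepsilon_0)/\varepsilon_0\ge64\varepsilon_0/\eta$. Define
$$k_j=\eta^jk_0,\qquad\varepsilon_{j+1}=\frac{32\varepsilon_j^2}{k_j},\qquad\theta_j=\frac{32\varepsilon_j}{\eta k_j}.$$
Then $\theta_0\le\frac12$, $\theta_{j+1}=\theta_j^2$ and $\varepsilon_{j+1}=\eta\theta_j\varepsilon_j\le\varepsilon_j$. Since $k_j\le2$, we also have $\varepsilon_j\le\theta_j\le2^{-2^j}$. By (3.1) and induction, $\omega(\varepsilon_j)/\varepsilon_j\ge k_j$.

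Given $t\le\frac12$, let $j\ge0$ be the least integer with $2^j\ge\log_2\frac1t$. Then $\varepsilon_j\le t$, so
$$\frac{2\rho(t)}t\ge\frac{\omega(t)}t\ge k_02^{-jN}\ge k_0\Big(2\log_2\frac1t\Big)^{-N}.$$
This is (b). □

**Corollary 3.2.** *Let $E$ be 2-uniformly convex and $q$-uniformly smooth for some $q>1$. The following are equivalent:*

(a) *$E$ has an admissible step;*

(b) *there are $a,k\in(0,1)$ such that $(1-a)I+aT$ is nonexpansive for every $k$-strict pseudo-contraction $T:E\to E$;*

(c) *$E$ is 2-uniformly smooth.*

*Proof.* Writing $T=I-A/k$, we see that (b) says that $a/k$ is admissible. Thus (a) and (b) are equivalent. Theorem 3.1 gives (a)⇒(c), and (c)⇒(a) is in [1]. □

**Remark 3.1.** A space that is both 2-uniformly convex and 2-uniformly smooth has cotype 2 and type 2, so it is isomorphic to a Hilbert space [8]. For $1<p<2$, the spaces $L^p$, $W^{m,p}$ and the Schatten class $S_p$ satisfy the hypotheses of Corollary 3.2; see [2]. Hence a closed subspace or quotient of one of them has no admissible step unless it is isomorphic to a Hilbert space.

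We now show that alternative (b) of Theorem 3.1 cannot be removed.

**Theorem 3.3.** *For every integer $N\ge1$ there is $\tau\in(0,1]$ with the following property. For $2\le d\le\infty$, the space $\ell_2^d$ has an equivalent norm such that the resulting space $E_d$ is 2-uniformly convex,*
$$\rho(t)\asymp t\Big(\log\frac1t\Big)^{-N}\qquad(0<t\le\tfrac12),$$
*and $I-\tau A$ is nonexpansive for every 1-inverse-strongly accretive $A$ defined on a convex set with nonempty interior. In particular, $E_d$ is uniformly smooth and has an admissible step, but is not $q$-uniformly smooth for any $q>1$.*

*Proof.* All constants in this proof, including those implied by $\lesssim$, depend only on $N$. Put $m(t)=(\log\frac1t)^{-N}$. The property of $m$ that drives the argument is $m(t^4)=4^{-N}m(t)$.

First, we construct the norm. Let $l_0=2^{-N-1}$ and $l_{j+1}=l_j^2$. Starting from $[0,l_0]$, choose in each interval of length $l_j$ a family of $2^N$ disjoint closed intervals of length $l_{j+1}$. Let $\nu$ be the probability measure on the resulting Cantor set that gives mass $2^{-Nj}$ to each interval of generation $j$. Extend $\nu$ to $\mathbb R$ with period $\pi$.

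If $l_{j+1}\le t<l_j$, an interval of length $t$ meets at most two intervals of generation $j$. An interval of radius $t$ centered in $\operatorname{supp}\nu$ contains one of generation $j+1$. Hence, for $0<t\le\frac12$ and intervals $\Gamma$,
$$\nu(\Gamma)\lesssim m(t)\ \text{ if }|\Gamma|\le t,\qquad\nu([\theta-t,\theta+t])\gtrsim m(t)\ \text{ if }\theta\in\operatorname{supp}\nu.\tag{3.4}$$

Let $|\cdot|$ be the Euclidean norm and $n_\theta=(-\sin\theta,\cos\theta)$. Define
$$P(w)=\int_0^\pi|\langle w,n_\theta\rangle|\,d\nu(\theta),\qquad w\in\mathbb R^2.$$
Since $\nu$ has no atoms, $P$ is a norm of class $C^1$ away from $0$, and $|w|\lesssim P(w)\le|w|$. Suppose that the arguments of $w$ and $w'$ are the endpoints of an interval $\Gamma$ of length at most $1$. Then $\nabla P(w)-\nabla P(w')=\pm2\int_\Gamma n_\theta\,d\nu$, and so
$$\nu(\Gamma)\le|\nabla P(w)-\nabla P(w')|\le2\nu(\Gamma).\tag{3.5}$$

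For $x\in\ell_2^d$, let $\hat x$ be its projection onto the first two coordinates, and set
$$\|x\|^2=|x|^2+P(\hat x)^2.$$
With the Euclidean pairing, $Jx=x+P(\hat x)\nabla P(\hat x)$, where the last term is $0$ if $\hat x=0$. The norm is 2-uniformly convex because $\|\cdot\|^2-|\cdot|^2$ is convex and $|x|\le\|x\|\le\sqrt2|x|$.

Let $a=|\hat x|$ and $\|x-x'\|\le t$. We always have
$$\|Jx-Jx'\|\lesssim t+a.\tag{3.6}$$
If $0<t\le a/4$, the interval $\Gamma$ between the arguments of $\hat x$ and $\hat x'$ has length at most $2t/a$, and
$$Jx-Jx'=P(\hat x)\big(\nabla P(\hat x)-\nabla P(\hat x')\big)+O(t).$$
In that case (3.4) and (3.5) give
$$\|Jx-Jx'\|\lesssim a\,m(t/a),\qquad a\,\nu(\Gamma)\lesssim\|Jx-Jx'\|+\|x-x'\|.\tag{3.7}$$

Next, we compute $\rho$. Let $\|x\|=1$ and $t\le\frac1{16}$. Use (3.6) if $a\le\sqrt t$, and (3.7) otherwise. Both give $\|Jx-Jx'\|\lesssim m(t)$, whence $\rho(t)\lesssim tm(t)$.

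For the reverse bound, take $\theta\in\operatorname{supp}\nu$, $x=(\cos\theta,\sin\theta)$ and $h=tn_\theta$. If $|\sigma-\theta|\le t/4$, then $|\langle h,n_\sigma\rangle|-|\langle x,n_\sigma\rangle|\ge t/4$. By (3.4),
$$P(x+h)+P(x-h)-2P(x)\gtrsim tm(t).$$
Since $|x+h|+|x-h|\ge2|x|$ and $P(x)\gtrsim1$, Minkowski's inequality gives the same estimate for $\|\cdot\|$. Thus $\rho(t)\gtrsim tm(t)$.

By Lemma 2.2, it remains to prove that $\|I-\tau L\|\le1$ for $L\in\mathcal L(E_d)$, provided $\tau$ is small in terms of $N$. We may assume $d<\infty$. Indeed, compressing an element of $\mathcal L(E_\infty)$ to the first $d\ge2$ coordinates gives an element of $\mathcal L(E_d)$, and one can let $d\to\infty$.

Suppose that $\Lambda:=\|I-\tau L\|>1$. Choose a unit vector $x$ at which this norm is attained, and use the notation of Lemma 2.3. Then $0<\varepsilon\le1$ and $\Lambda^2-1\le3\tau\varepsilon$. By (2.2), $\langle y,Jz\rangle<0$, and so (2.3) yields
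$$\|L^*Jz\|\le2\Theta.\tag{3.8}$$
The function $w\mapsto\Lambda^2\|w\|^2-\|w-\tau Lw\|^2$ has a minimum at $x$, so $Jz-\tau L^*Jz=\Lambda^2Jx$. Moreover, $\varepsilon^2\le\langle y,Jx\rangle\le\langle y,Jx-Jz\rangle$. Hence
$$\varepsilon\le\|Jx-Jz\|\le\tau(2\Theta+3\varepsilon).\tag{3.9}$$

Put $a=|\hat x|$. By (3.6), $\Theta\lesssim\varepsilon+a$. For small $\tau$, (3.9) therefore forces $a>0$ and
$$s:=\varepsilon/a\lesssim\tau .$$
Now (3.7) applies and gives $\Theta\lesssim am(s)$. Let $\Gamma$ be the short interval between the arguments of $\hat x$ and $\hat z$. From (3.7) and (3.9),
$$\nu(\Gamma)\lesssim\tau m(s)\lesssim\tau m(s^4).$$
By (3.4), for small $\tau$ the interval $\Gamma$ contains no interval of radius $s^4$ centered in $\operatorname{supp}\nu$.

It follows that $\nabla P$ takes one and the same value $\ell$ at two arguments lying within $s^4$ of those of $\hat x$ and $\hat z$, respectively. If $|\Gamma|\le2s^4$, take the midpoint of $\Gamma$ for both. Otherwise remove a piece of length $s^4$ from each end of $\Gamma$, and apply (3.5) to the remaining interval, which has measure zero.

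Rotate $\hat x$ to the first of these arguments, keeping the other coordinates of $x$, and call the result $x'$. Then $|x-x'|\le as^4=\varepsilon s^3$, so $\|x-x'\|\le\varepsilon/2$. Consider the quadratic form $\Phi(w)=|w|^2+\langle\hat w,\ell\rangle^2$. We have $|\langle\cdot,\ell\rangle|\le P$, with equality on both selected rays. Consequently,
$$\Phi\le\|\cdot\|^2,\qquad\nabla\Phi(x')=2Jx',\qquad\|z\|^2-\Phi(z)\lesssim a^2s^4.$$
By (3.8), $\|L^*Jx'\|\le3\Theta\lesssim a$. Since $\|Lx'\|\ge\varepsilon/2$, we get
$$\begin{aligned}\tfrac12\langle y,\nabla\Phi(x)\rangle&=\langle Lx',Jx'\rangle+\langle x-x',L^*Jx'\rangle+\tfrac12\langle y,\nabla\Phi(x-x')\rangle\\&\ge\varepsilon^2/4-O(a^2s^4).\end{aligned}$$
Finally, $a^2s^4=\varepsilon^2s^2\lesssim\tau^2\varepsilon^2$, and therefore
$$\Lambda^2\le\Phi(x)-\tau\langle y,\nabla\Phi(x)\rangle+\tau^2\Phi(y)+O(a^2s^4)\le1-\frac{\tau\varepsilon^2}2+O(\tau^2\varepsilon^2).$$
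For small $\tau$ the right side is less than $1$, a contradiction. □

**Corollary 3.4.** *Theorem 1.1 holds in $E_d$, with $1/K^2$ replaced by $\tau$, whenever $C$ has nonempty interior. In $E_2$ it holds without this restriction on $C$.*

*Proof.* The first assertion follows from Proposition 2.1 and Theorem 3.3, applied to $\alpha A$, $\beta B$ and $k(I-T)$. Steps shorter than $\tau$ are covered by convexity.

If $d=2$ and $C$ has empty interior, then $C$ lies on a line with unit direction $e$. A sunny nonexpansive retraction satisfies
$$\|Q_Cv-Q_Cv'\|^2\le\langle v-v',J(Q_Cv-Q_Cv')\rangle;$$
see [7, Proposition 2.1]. Hence $\|Q_Cv-Q_Cv'\|\le|\langle v-v',Je\rangle|$. If $x,y\in C$ and $x-y=se$ with $s>0$, then $0\le\langle Ax-Ay,Je\rangle\le s/\alpha$. Thus $Q_C(I-\lambda A)$ is nonexpansive for $\lambda\le\alpha$. The same argument applies to $Q_C(I-\mu B)$ and to $S=Q_C(I-a(I-T))$, and Proposition 2.1 applies again. □

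**Remark 3.2.** Theorem 3.1 concerns admissible steps. It does not assert that (1.2) diverges in every space without one. We also do not know whether its convexity hypothesis can be dropped.

## 4. Applications

In this section, $1<p<2$, $r=\frac{4-p}{2-p}$ and $C=E$. By Corollary 3.2, $\ell_p$ and $L^p[0,1]$ have no admissible step. Lemmas 2.2 and 2.3 allow us to measure the failure.

**Theorem 4.1.** (a) *If $E$ is $p$-uniformly smooth, there is $c>0$ such that*
$$\|x-y-\tau(Ax-Ay)\|^2+\frac\tau6\|Ax-Ay\|^2\le(1+c\tau^r)\|x-y\|^2$$
*for all 1-inverse-strongly accretive $A:E\to E$, all $x,y\in E$ and $0<\tau\le\frac12$.*

(b) *If $E=\ell_p$ or $L^p[0,1]$, there is $c'>0$ such that, for each $0<\tau\le\frac12$, some $L\in\mathcal L(E)$ satisfies $\|I-\tau L\|\ge1+c'\tau^r$.*

*Proof.* (a) Any two points lie in a separable closed $A$-invariant subspace. By Lemma 2.2, it is enough to treat a linear $L$ and a unit vector $x$.

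In the notation of Lemma 2.3, we have $\Theta=O(\varepsilon^{p-1})$ and $\|Lz\|\ge\varepsilon/2$. By (2.3) with $h=y$,
$$\frac{\varepsilon^2}4\le\langle Lz,Jz\rangle=\langle y,Jz\rangle-\tau\langle Ly,Jz\rangle\le(1+\tau)\langle y,Jz\rangle+O(\tau\varepsilon^p).$$
Young's inequality bounds the last term by $\varepsilon^2/8+O(\tau^{2/(2-p)})$. Hence $\langle y,Jz\rangle\ge\varepsilon^2/12-O(\tau^{r-1})$, and (2.2) gives (a).

(b) We first work in $\ell_p^2$. Put $\psi(s)=|s|^{p-1}\operatorname{sgn}s$ and $J_px=(\psi(x_1),\psi(x_2))=\|x\|^{p-2}Jx$. There is $M=M(p)$ such that
$$|\psi(s)-1-(p-1)(s-1)|\le M(s-1)(\psi(s)-1),\quad\forall s\in\mathbb R.\tag{4.1}$$
Indeed, the left side is $O((s-1)^2)$ near $1$ and $O(|s|)$ at infinity. The product $(s-1)(\psi(s)-1)$ is positive for $s\ne1$, and has the orders $(s-1)^2$ and $|s|^p$ in these two regimes.

Let $c_1=1/(4M+2)$. For $0<\zeta\le1$, put
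$$e=(1,\zeta),\qquad e'=(-\zeta^{p-1},1),\qquad f(x)=x_1+\zeta^{p-1}x_2,\qquad g(x)=x_2-\zeta x_1.$$
Then $f=J_pe$, $f(e')=g(e)=0$ and $f(e)=g(e')=1+\zeta^p=:\sigma$. With $\kappa=(p-1)\zeta^{p-2}$, define
$$Rx=f(x)e'-\kappa g(x)e,\qquad L_\pm x=g(x)e'\pm c_1\zeta Rx+\zeta^2x.$$

For $x=(1,s)$, let $\Delta=(s-\zeta)(\psi(s)-\psi(\zeta))=\langle g(x)e',J_px\rangle$. Direct expansion gives
$$\langle Rx,J_px\rangle=\sigma\big[\psi(s)-\psi(\zeta)-\kappa(s-\zeta)\big]+(2-p)\zeta^{p-1}\Delta .$$
By (4.1), applied to $s/\zeta$, we get $c_1\zeta|\langle Rx,J_px\rangle|\le\Delta/2$. Also $\Delta\ge(p-1)\|x\|^{p-2}g(x)^2$, because $\psi'\ge(p-1)\|x\|^{p-2}$ between $s$ and $\zeta$. By homogeneity and continuity, every $x\in\ell_p^2$ satisfies
$$\langle L_\pm x,Jx\rangle\ge\tfrac{p-1}2g(x)^2+\zeta^2\|x\|^2.$$
Since $\|L_\pm x\|\le4|g(x)|+5\zeta\|x\|$, both operators are inverse-strongly accretive with a constant $\alpha_*\in(0,1]$ depending only on $p$.

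In the basis $(e,-e')$, the operator $(I-\tau L_+)(I-\tau L_-)$ has the matrix
$$\begin{pmatrix}(1-\tau\zeta^2)^2+\kappa b^2&\tau\sigma\kappa b\\ \tau\sigma b&(1-\tau\zeta^2-\tau\sigma)^2+\kappa b^2\end{pmatrix},\qquad b=c_1\tau\zeta\sigma.\tag{4.2}$$
All entries are nonnegative. Put $c_2=(p-1)c_1^2$. If $\zeta^{2-p}\le c_2\tau/4$, the upper left entry is at least
$$1-2\tau\zeta^2+c_2\tau^2\zeta^p\ge1+\tfrac12c_2\tau^2\zeta^p.\tag{4.3}$$
As $f=J_pe$ vanishes on $e'$, this entry is a lower bound for the norm of the product. Taking $\zeta^{2-p}=c_2\tau/4$, we find that one factor has norm at least $1+c''\tau^r$, with $c''>0$ depending only on $p$. Replacing $\tau$ by $\alpha_*\tau$ proves (b) in $\ell_p^2$.

Both $\ell_p$ and $L^p[0,1]$ are isometric to spaces $L^p(X;\ell_p^2)$, with $X=\mathbb N$ or $[0,1]$. Let $L$ act pointwise by $L_+$ or by $L_-$, where $\zeta$ may depend measurably on the point. By Hölder's inequality,
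$$\alpha_*\|Lx\|_E^2\le\alpha_*\|x\|_E^{2-p}\int_{\{x\neq0\}}\|Lx\|^2\|x\|^{p-2}\le\langle Lx,Jx\rangle .$$
So the examples carry over to $E$ with the same constants. □

We now give (1.2) variable steps $\tau_n\in(0,1]$:
$$\begin{cases}x_1=u\in E,\\ y_n=x_n-\tau_nBx_n,\\ z_n=y_n-\tau_nAy_n,\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big[\delta_n\big((1-\tau_n)x_n+\tau_nTx_n\big)+(1-\delta_n)z_n\big].\end{cases}\tag{4.4}$$

**Theorem 4.2.** *Let $E$ be $p$-uniformly smooth, let $A,B:E\to E$ be inverse-strongly accretive, and let $T:E\to E$ be a strict pseudo-contraction. Assume that $\Omega=A^{-1}(0)\cap B^{-1}(0)\cap F(T)\ne\emptyset$, that (C1)–(C4) hold, and that*
$$\alpha_n/\tau_n\to0,\qquad\tau_n^r/\alpha_n\to0.$$
*Then the sequence (4.4) converges strongly to $Q_\Omega u$.*

*Proof.* The mapping $W=A+B+(I-T)$ is Lipschitz and accretive. Testing (1.1) against a point of $\Omega$ shows that $W^{-1}(0)=\Omega$. Let $\bar x=Q_\Omega u$, let $t_n$ be the bracket in (4.4), and put
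$$V_n=\|x_n-\bar x\|^2,\qquad R_n=\|x_n-Tx_n\|^2+\|Bx_n\|^2+\|Ay_n\|^2.$$
Since $\tau_n\to0$, Theorem 4.1(a) and (C4) give constants $c,c'>0$ such that, for large $n$,
$$\|t_n-\bar x\|^2\le(1+c\tau_n^r)V_n-c'\tau_nR_n.$$
In particular, $\|x_{n+1}-\bar x\|\le\alpha_n\|u-\bar x\|+(1-\alpha_n/2)\|x_n-\bar x\|$ for large $n$, so $\{x_n\}$ is bounded.

The subgradient inequality and convexity of $\|\cdot\|^2$ now yield $V_{n+1}\le(1-\alpha_n)V_n+\alpha_nb_n$, where
$$b_n=2\langle u-\bar x,J(x_{n+1}-\bar x)\rangle+c\frac{\tau_n^r}{\alpha_n}V_n-c'\gamma_n\frac{\tau_n}{\alpha_n}R_n.$$
By Lemma 2.1, it suffices to show that $\limsup b_n\le0$.

Consider any subsequence on which $b_n\ge0$. Along it $R_n\to0$, because $\gamma_n\tau_n/\alpha_n\to\infty$. Since $y_n-x_n\to0$ and $x_{n+1}-x_n\to0$, it follows that $Wx_{n+1}\to0$ along the subsequence. For $w_s=(I+sW)^{-1}u$, accretivity gives
$$\langle u-w_s,J(x_{n+1}-w_s)\rangle\le s\langle Wx_{n+1},J(x_{n+1}-w_s)\rangle\to0.$$
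Let $s\to\infty$, using Proposition 2.2 and the uniform continuity of $J$ on bounded sets. We obtain $\limsup\langle u-\bar x,J(x_{n+1}-\bar x)\rangle\le0$ along the subsequence, and hence $\limsup b_n\le0$. □

**Theorem 4.3.** *Let $E=\ell_p$ or $L^p[0,1]$, and let $T=I$. There are bounded linear inverse-strongly accretive operators $A,B$ on $E$, each with kernel $\{0\}$, that have the following property. If (C1)–(C4) hold, $\{\tau_n\}$ is nonincreasing, and*
$$\alpha_n/\tau_n^r\to0,\qquad\sup_nn\tau_n^r=\infty,$$
*then the sequence (4.4) is unbounded for some $u\in E$.*

*Proof.* Write $E=L^p(X;\ell_p^2)$, and partition $X$ into sets $X_0,X_1,\dots$ of finite positive measure. On $X_j$, let $A$ and $B$ act as $L_+$ and $L_-$ with parameter $\zeta_j$, where $\zeta_j^{2-p}=c_22^{-j}/4$. By the proof of Theorem 4.1(b), $A$ and $B$ are injective and $\alpha_*$-inverse-strongly accretive.

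Fix $j$, and let $u$ equal $e$ on $X_j$ and $0$ elsewhere. By (4.2), the value of $x_n$ on $X_j$ has nonnegative coordinates in the basis $(e,-e')$. Its first coordinate $\xi_n$ satisfies $\|x_n\|\ge\xi_n\|u\|$. As long as $\tau_n\ge2^{-j}$, (4.3) gives
$$\xi_{n+1}\ge\alpha_n+\Big(1-\alpha_n+\tfrac12c_2\gamma_n(1-\delta_n)\tau_n^2\zeta_j^p\Big)\xi_n .$$
Since $\xi_1=1$, we have $\xi_n\ge1$ throughout this range.

Let $D_j=\{n:2^{-j}\le\tau_n<2^{1-j}\}$. On $D_j$, the quantity $\tau_n^2\zeta_j^p$ is comparable to $\tau_n^r$. Because $\alpha_n=o(\tau_n^r)$ and $\liminf\gamma_n(1-\delta_n)>0$, there are $c>0$ and $n_0$, independent of $j$, such that
$$\xi_{n+1}\ge\xi_n+c\tau_n^r\qquad(n\in D_j,\ n\ge n_0).$$

Suppose that $\{x_n\}$ were bounded for every $u$. The maps $u\mapsto x_n$ are bounded and linear, so they would be uniformly bounded. The last inequality would then give a constant $M'$ with $\#D_j\le M'2^{jr}$ for all $j$. Each $n\in D_j$ would satisfy
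$$n\le\sum_{i\le j}\#D_i\le2M'2^{jr},$$
and so $n\tau_n^r\le2^{r+1}M'$. This contradicts the hypothesis. □

**Remark 4.1.** Let $\tau_n=n^{-a}$ and $\alpha_n\asymp n^{-b}$ with $0\le a<b\le1$, and assume (C1)–(C4). In $\ell_p$ and $L^p[0,1]$, the iteration (4.4) converges for all data as in Theorem 4.2 if
$$a>\frac{2-p}{4-p}\,b,$$
and it can be unbounded if the reverse strict inequality holds. We do not decide the case of equality. For example, in $L^{3/2}[0,1]$ with $\alpha_n\asymp1/n$, the critical step size is $n^{-1/5}$. The case $a=0$, with any constant step in $(0,1]$, shows that Theorem 1.1 does not extend to these spaces with their usual norms.
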